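# Optimal Rates for Sampled Minimax Decisions and the Limits of Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

A minimax decision is often approximated from $N$ samples by minimizing conditional value at risk (CVaR). Anderson, Xu and Zhang observed that lowering the confidence level can improve the result. We determine how much improvement is possible by any method. We work in fixed dimension with convex losses, and assume that the losses and the worst case loss have bounded continuous second derivatives and that the latter has second order growth. The probability of a loss within $s$ of the worst case is taken to be of order $s^\tau$, with a coefficient of Hölder smoothness $\gamma$ in the decision. For every $\tau>0$ and $\gamma\ge0$ we find the optimal rate for the distance to the minimax decision, to within a factor of at most $\log N$. There are five regimes. The rate is $N^{-1/(2\tau)}$ when $\gamma=0$, and $N^{-1/\tau}$ when $\tau>2$ and $\gamma>\tau/(\tau-2)$. It is attained by a scheme, tuned to the class, that uses a different degree of risk aversion at each length scale. When $\gamma>1$, minimizing any convex risk measure chosen before sampling, including CVaR at any level, is worse by a power of $N$ on one fixed problem in the class.

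*Key words*: CVaR approximation; robust optimization; scenario approach; entropic risk; lower bounds

## 1. Introduction

Suppose that a decision $x$ in a compact set $X\subset\mathbb R^n$ incurs a loss $f(x,\xi)$, where the random vector $\xi$ has support $Y$. Protection against the worst outcome leads to the problem

$$\mathrm{MnMx}:\qquad \min_{x\in X}f^*(x),\qquad f^*(x):=\sup_{y\in Y}f(x,y),$$

whose solution we denote by $x^*$. If $Y$ is known only through an i.i.d. sample $\xi^1,\dots,\xi^N$, one can instead solve

$$\mathrm{MnCVSA}(\beta):\qquad \min_{x\in X,\ \eta\in\mathbb R}\ \eta+\frac1{(1-\beta)N}\sum_{j=1}^N\big(f(x,\xi^j)-\eta\big)_+ .$$

For $\beta\ge1-1/N$ this minimizes the largest sampled loss, as in the scenario approach of Calafiore and Campi (2005).

Anderson, Xu and Zhang (2014) study the role of $\beta$. They assume that a loss within $s$ of $f^*(x)$ has probability at least of order $s^\tau$, and that $f^*$ has second order growth. When the tail bound is uniform in $x$, their Theorems 1 and 2 place the exact CVaR solution within $O((1-\beta)^{1/(2\tau)})$ of $x^*$. Their experiments suggest that a lower $\beta$ gives better decisions from samples. They leave open whether this holds in general, and they mention other risk measures as alternatives to CVaR.

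We ask how close to $x^*$ any rule based on the sample can come, and whether some risk measure achieves that accuracy. The answers depend on a feature that their tail condition does not record, namely how smoothly the tail changes with the decision.

### 1.1. A simple example

Let $X$ be the unit ball. Let $\xi=(S,\Theta)$, where $S$ has density $\tau s^{\tau-1}$ on $(0,1)$ and $\Theta$ is an independent uniform angle, and put

$$f(x,\xi)=|x|^2-\Big(1+\frac{x_1}6\Big)\,S\,\Big(2+\sin\big(x_1/\sqrt S+\Theta\big)\Big).\tag{1}$$

The second term is taken to be zero when $S\le0$. The loss is convex on $X$, with $f^*(x)=|x|^2$ and $x^*=0$.

For $\tau=4$ our results give the following comparison.

- The scenario solution has error at least of order $N^{-1/8}$.
- Every convex risk measure, however it is tuned to $N$, has error at least of order $N^{-1/5}$.
- The scheme of Section 3, which does not use the special form of (1), has error $O(N^{-1/4})$.

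The last rate is the one at which the sample maximum estimates a single value $f^*(x)$. Thus the square root that is usually lost in passing from values to solutions can be recovered, but not by minimizing a convex risk measure.

### 1.2. Earlier work

The closest sample bounds we know are those of Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015), which build on the feasibility theory of Calafiore and Campi (2005) and Campi and Garatti (2008). Under the tail condition they give $f^*(x_N)-f^*(x^*)=O(N^{-1/\tau})$ in probability for the scenario solution $x_N$. Second order growth turns this into a distance of order $N^{-1/(2\tau)}$. Assif et al. (2019) treat optimal values for nonconvex losses.

Levy et al. (2020) prove sample lower bounds when CVaR at a given level is itself the objective. Deo and Murthy (2025) extrapolate solutions of chance constrained programs in the confidence level, and Li et al. (2020) use entropic risk to interpolate between average and maximum loss. We have not found optimal rates for the minimax decision in this literature.

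There is also a statistical literature on estimating the boundary of a support; see Hall et al. (1997), Hall and Van Keilegom (2009) and Jirak et al. (2014). The threshold $\tau=2$ is familiar there. We borrow from the last of these papers the device of changing the error law together with the boundary. In those models each observation concerns one location. Here each sample reveals a whole function of $x$, and our rates rely on this.

### 1.3. Plan of the paper

Section 2 defines the problem class and gives a lower bound for all decision rules. Section 3 gives a matching scheme, and Section 4 gives a stronger lower bound for convex risk measures. Section 5 considers portfolio problems. The theorems are proved in the appendix.

## 2. Mathematical foundations and a lower bound

Write $B_R$ for the closed ball of radius $R$ about the origin, and take $X=B_1$. A problem is a pair $(f,P)$, where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuous and $P$ is the law of $\xi$, with compact support $Y$. The dimension $m$ is arbitrary. Define

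$$g(x,y):=f^*(x)-f(x,y),\qquad G(x,s):=P\big(g(x,\xi)\le s\big).$$

Let $\gamma=l+\theta$, with $l\ge0$ an integer and $0<\theta\le1$. The norm $\|u\|_{C^\gamma}$ is the sum of the supremum norms on $B_3$ of the derivatives of $u$ up to order $l$ and the $\theta$-Hölder constants of those of order $l$. For $\gamma=0$ it is the supremum norm, and continuity is not required.

**Definition 1.** Let $\tau>0$, $\gamma\ge0$ and $L\ge1$. A problem belongs to $\mathcal C(\tau,\gamma,L)$ if the following hold.

(a) The functions $f(\cdot,y)$, $y\in Y$, and $f^*$ are convex and twice continuously differentiable on $B_3$. Their values, gradients and Hessians are bounded there by $L$.

(b) There is $x^*\in X$ such that $f^*(x)\ge f^*(x^*)+|x-x^*|^2/L$ for all $x\in X$.

(c) For $0<s\le1/L$,

$$\inf_{x\in B_3}G(x,s)\ge s^\tau/L,\qquad \|G(\cdot,s)\|_{C^\gamma}\le Ls^\tau .$$

Condition (b) and the first part of (c) are uniform versions of the growth and consistent tail conditions of Anderson et al. (2014). The second part of (c) says that the tail has exact order $s^\tau$ and varies regularly with $x$. No smoothness in $s$ is assumed, and $G(x,s)/s^\tau$ need not converge as $s\to0$.

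A *decision rule* $x_N$ is a measurable function of the sample. It may depend on $f,\tau,\gamma$ and $L$, but not on $P$. Put $\kappa=1-2/\tau$ and define $r=r(\tau,\gamma)$ as follows.

| Regime | Range | $r$ |
|---|---|---|
| I | $\tau>2,\ \ \gamma\le\kappa$ | $\dfrac1{\tau(2-\gamma)}$ |
| II | $\tau>2,\ \ \kappa\le\gamma\le1/\kappa$ | $\dfrac{\gamma+1}{2\tau+2\gamma}$ |
| III | $\tau>2,\ \ \gamma\ge1/\kappa$ | $\dfrac1\tau$ |
| IV | $\tau\le2,\ \ \gamma(2-\tau)<4$ | $\dfrac{\gamma\tau+2}{\tau(\gamma\tau+4)}$ |
| V | $\tau<2,\ \ \gamma(2-\tau)\ge4$ | $\dfrac{\tau+2}{4\tau}$ |

The exponent $r$ is continuous, is nondecreasing in $\gamma$, and lies between $1/(2\tau)$ and $1/\tau$. For $\tau\le2$ it is the smaller of the last two expressions.

Throughout, $N$ is sufficiently large. The threshold for $N$, the positive constants $c$ and $C$, and the constants implicit in $\lesssim$ depend only on $n,\tau,\gamma$ and $L$.

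**Theorem 1.** *Let $L$ be sufficiently large in terms of $n,\tau$ and $\gamma$. Every decision rule satisfies*

$$\sup_{(f,P)\in\mathcal C(\tau,\gamma,L)}\mathbb E\,|x_N-x^*|\ \ge\ cN^{-r},$$

*except that the right side is divided by $(\log N)^{1/2}$ when $\tau=2$ and $\gamma>0$.*

For $\gamma=0$ the bound is $N^{-1/(2\tau)}$. So under the hypotheses of Anderson et al. (2014) alone, no confidence level and no other method improves the worst case rate of the scenario approach. For every $\gamma>0$ the exponent is larger, and we show next that it is attained.

## 3. Approximation with several levels of risk aversion

Our building block is the sampled entropic risk

$$E_t(x):=t\log\Big(\frac1N\sum_{j=1}^Ne^{f(x,\xi^j)/t}\Big).$$

It is determined mainly by the roughly $Nt^\tau$ losses within $t$ of the worst case. It can therefore be read as a smooth counterpart of CVaR with $1-\beta$ of order $t^\tau$.

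Raising $t$ uses more samples but adds bias. Under (c) this bias is smooth in $x$, so it hardly affects the rapid variation of $f^*$. We therefore take the slow variation of $f^*$ from a very risk averse objective, and its rapid variation from less risk averse ones. Treating scales separately is standard in wavelet estimation (Donoho and Johnstone 1998). Here it is the risk measure that changes with the scale.

Fix a smooth function $\varphi$ supported in $B_1$, with integral one and with vanishing moments of all orders from $1$ to $\lceil\gamma\rceil+1$. Put $\varphi_w(x)=w^{-n}\varphi(x/w)$ and

$$\varepsilon=N^{-r},\qquad \mathcal W=\{1,\tfrac12,\tfrac14,\dots\}\cap[\varepsilon,1],\qquad \psi_1=\varphi_1,\qquad \psi_w=\varphi_w-\varphi_{2w}\quad(w<1).$$

The scheme is

$$\mathrm{MnMS}:\qquad\min_{x\in X}F_N(x),\qquad F_N:=\sum_{w\in\mathcal W}\psi_w*E_{t(w)} .$$

To specify the levels, let $t_{\max}=1/\big(L(1+2/\tau)\log N\big)$. Let $w_0=N^{-1/(2\tau+2\gamma)}$ if $\tau>2$, and $w_0=N^{-1/\tau}/\varepsilon$ if $\tau\le2$. Then set

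$$t(w)=\begin{cases}\min\{t_{\max},\ (Nw^{2\gamma-4})^{-1/(\tau+2)}\},&w<w_0,\\ (Nw^{2\gamma})^{-1/\tau},&w\ge w_0,\ \tau>2,\\ N^{-1/\tau},&w\ge w_0,\ \tau\le2.\end{cases}\tag{2}$$

**Theorem 2.** *Let $x_N$ be a measurable solution of* MnMS. *Then*

$$\sup_{(f,P)\in\mathcal C(\tau,\gamma,L)}\mathbb E\,|x_N-x^*|\ \le\ CN^{-r},$$

*except that the right side is multiplied by $\log N$ in regime V, and when $\tau>2$ and $\gamma\in\{\kappa,1/\kappa\}$. The same holds with any compact $X\subset B_1$ in place of $B_1$.*

Theorems 1 and 2 identify the optimal exponent for all $\tau$ and $\gamma$. Outside the stated exceptions they identify the optimal error up to a constant. The claim is statistical: $F_N$ need not be convex, and we assert nothing about the cost of minimizing it.

## 4. Optimization with a single risk measure

Following Föllmer and Schied (2002), with signs adapted to losses, we call $\rho:\mathbb R^N\to\mathbb R$ a *convex risk measure* if it is convex, is nondecreasing in each coordinate, and satisfies $\rho(z+a\mathbf 1)=\rho(z)+a$. Examples are the sample maximum, sampled CVaR at any level, mixtures of these, and entropic risk. Let $x_N^\rho$ be a measurable minimizer over $X$ of

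$$\rho\big(f(x,\xi^1),\dots,f(x,\xi^N)\big).$$

The function $\rho$ is chosen before sampling, but it may depend on $N$ and even on $P$. Define

$$\delta_N=\begin{cases}N^{-1/(\tau+1)},&\tau>1,\\ (N\log N)^{-1/2},&\tau=1,\\ N^{-1/(2\tau)},&\tau<1.\end{cases}$$

**Theorem 3.** *For every $\gamma$, problem (1) belongs to $\mathcal C(\tau,\gamma,L)$ when $L$ is large enough. Moreover:*

*(i) For problem (1) and every convex risk measure $\rho$,*

$$\mathrm{Prob}\big(|x_N^\rho-x^*|\ge c\,\delta_N\big)\ge c.$$

*(ii) If $\rho$ is the sample maximum, (i) holds with $N^{-1/(2\tau)}$ in place of $\delta_N$.*

*(iii) If $\tau\ne1$ and $\gamma\ge1$, a suitable entropic risk has expected error $O(\delta_N)$ throughout $\mathcal C(\tau,\gamma,L)$. Hence the order in (i) is sharp for $\tau\neq1$.*

Whenever $\gamma>1$, the table gives

$$r>\max\Big\{\frac1{\tau+1},\frac1{2\tau}\Big\}.$$

Every convex risk measure then falls short of MnMS by a power of $N$. The obstruction is that a subgradient of $\rho$ is a probability vector. Concentrating it on a few samples leaves noise, and spreading it over many creates bias.

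## 5. Application to portfolio optimization

**Example 1.** Consider $m=n+1$ assets, with loss $f(x,y)=-\omega(x)'y$, where $\omega$ is an affine parametrization of the hyperplane of weights summing to one. Let $X\subset B_1$ be compact and convex. Suppose that $Y$ is a convex body with $C^\infty$ boundary of positive curvature, and that the density of returns is positive and $C^\infty$ on $Y$.

The support function of $Y$ is smooth away from the origin, and its Hessian degenerates only in the radial direction. Hence $f^*$ is smooth and strongly convex on $B_3$, which gives (a) and (b).

Near the worst return vector, the Morse lemma with parameters gives coordinates $(u,z)\in\mathbb R^{m-1}\times\mathbb R$, locally smooth in $x$, in which $Y=\{z\ge0\}$ and $g=z+|u|^2$. For small $s$,

$$G(x,s)=s^{(m+1)/2}\int_{z\ge0,\ z+|u|^2\le1}h(x,\sqrt s\,u,sz)\,du\,dz,$$

where $h$ is smooth and positive. So (c) holds with $\tau=(m+1)/2$ and every $\gamma$. For $m\ge4$, Theorem 2 gives error $O(N^{-2/(m+1)})$, whereas the bounds recalled in Section 1.2 give $O(N^{-1/(m+1)})$.

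Theorem 1 concerns the whole class, and special families such as this one may allow better rules. Its proof uses losses that oscillate in $x$. The next result shows that, in a substantial range, the simplest portfolio loss is already as hard.

Take $n=1$ and $f(x,y)=xy_1-y_2$. This is the loss from weights $(1+x)/2$ and $(1-x)/2$ on two assets with returns $y_2-y_1$ and $y_2+y_1$.

**Theorem 4.** *Let $\tau>5/2$ and $\gamma\ge0$, and let $L$ be sufficiently large. For this fixed loss, every decision rule satisfies*

$$\sup_{P:\ (f,P)\in\mathcal C(\tau,\gamma,L)}\mathbb E\,|x_N-x^*|\ \ge\ cN^{-(\gamma+1)/(2\tau+2\gamma)} .$$

This exponent equals $r$ when $\gamma=0$ and throughout regime II.

## 6. Conclusion

For the smooth problems considered here, the attainable accuracy of a sampled minimax decision is determined by the tail exponent and by the smoothness of the tail in the decision. Without that smoothness, the square root bound cannot be improved. With more than one derivative it can be improved beyond the reach of any convex risk measure chosen in advance.

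We have not treated worst case losses with kinks, risk constraints, or adaptation to unknown $\tau$ and $\gamma$. Theorem 3 also does not cover arbitrary selection of a risk measure after the sample has been seen.

## 7. Appendix

We use three standard facts. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**(F1)** *Le Cam's two point bound* (Tsybakov 2009, Chapter 2). Write $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Suppose that $(f,P_0)$ and $(f,P_1)$ have solutions at distance $\Delta$, and that $NH^2\le1/4$. Then every rule has expected error at least $\Delta/4$ on one of them. Indeed, the two sample laws have total variation distance at most $\sqrt NH\le1/2$, so the two expected errors sum to at least $\Delta/2$.

**(F2)** If $0<w\le1$ and $|\nabla^lu|\le Aw^{\gamma-l}$ on $B_3$ for $0\le l\le\lceil\gamma\rceil$, then $\|u\|_{C^\gamma}\lesssim A$. To see this, treat distances below and above $w$ separately.

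**(F3)** *Rosenthal's (1970) inequality.* For independent centered variables $V_j$ and $p\ge2$,

$$\mathbb E\Big|\sum V_j\Big|^p\le C_p\Big[\Big(\sum\mathbb EV_j^2\Big)^{p/2}+\sum\mathbb E|V_j|^p\Big].$$

We also fix a cutoff $\chi:\mathbb R\to[0,1]$ with a smooth square root, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### Proof of Theorem 1

**Step 1. Two problems.** For $w\in[\varepsilon,1]$ and $0<c_0\le1/8$, to be chosen later, set

$$a=c_0\varepsilon w,\qquad t=\varepsilon w^{1-\gamma},\qquad \lambda(s)=\frac{sw^2}{4(s+w^2)} .$$

Then $a\le w^2$, $\ a/t=c_0w^\gamma\le1/8$, and $\lambda(s)\le\min(s,w^2)/4$.

Let $S$ have density $\tau s^{\tau-1}$ on $(0,1)$. Let $U\in\mathbb R^2$ be independent of $S$ with density $h^2$, where $h\ge0$ is a fixed smooth radial function supported in the unit disc. Given $(S,U)$, let $J$ be Bernoulli with mean $\chi(S/t)$. For $i=0,1$ let $P_i$ be the law of

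$$\xi=\big(S,\ \lambda(S)U_1,\ \lambda(S)U_2+iaJ\big),$$

and put

$$f(x,y)=|x|^2-y_1+y_2\cos(x_1/w)+y_3\sin(x_1/w).$$

On both supports $|(y_2,y_3)|\le5w^2/4$. Hence $f(\cdot,y)$ is convex and satisfies the bounds in (a).

Let $T=S-\lambda(S)\big(U_1\cos(x_1/w)+U_2\sin(x_1/w)\big)$, which lies in $[3S/4,5S/4]$. By rotational symmetry the law of $(T,J)$ does not depend on $x$. We have

$$f(x,\xi)=|x|^2-T+iaJ\sin(x_1/w).$$

Almost surely, $S\le t$ implies $J=1$, and so $J=0$ implies $T\ge6a$. It follows that under $P_i$

$$f^*(x)=|x|^2+ia\sin(x_1/w),\qquad g(x,\xi)=T+ia(1-J)\sin(x_1/w).$$

The Hessian of $f^*$ has eigenvalues in $[1,3]$, so (a) and (b) hold. The solution under $P_0$ is $0$. Under $P_1$ we have $|\nabla f^*(0)|=c_0\varepsilon$, so the solution has norm between $c_0\varepsilon/3$ and $c_0\varepsilon$.

**Step 2. The tail condition.** Let $s\le1/2$. Since $g\le2S$, we have $G(x,s)\ge(s/2)^\tau$. With $Q(s)=\mathrm{Prob}(T\le s,\ J=0)$,

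$$G(x,s)=\mathrm{Prob}(T\le s)+\big[Q\big(s-ia\sin(x_1/w)\big)-Q(s)\big].\tag{3}$$

The first term is $O(s^\tau)$ and does not depend on $x$.

For $|z|\le1$, the map $\sigma\mapsto\sigma-z\lambda(\sigma)$ on $(0,\infty)$ has derivative in $[3/4,5/4]$. Its $l$-th derivative is $O(\sigma^{1-l})$, uniformly in $w$ and $z$. Its inverse $\sigma_z$ therefore satisfies $|\sigma_z^{(l)}(s)|\le C_ls^{1-l}$. For $0<s<3/4$,

$$Q(s)=\mathbb E\,\Lambda(\sigma_{U_1}(s)),\qquad \Lambda(\sigma)=\int_0^\sigma\big(1-\chi(u/t)\big)\tau u^{\tau-1}\,du .$$

Since $|\Lambda^{(l)}(\sigma)|\le C_l\sigma^{\tau-l}$ uniformly in $t$, the chain rule gives $|Q^{(l)}(s)|\le C_ls^{\tau-l}$.

The function $Q$ vanishes up to $3t/4$, so the bracket in (3) is zero when $s<t/2$. When $s\ge t/2$ we have $a\le s/4$. For each $l\ge0$, the $l$-th derivative of the bracket in $x$ is then at most

$$C_l\,s^\tau(a/s)\,w^{-l}\le 2C_l\,s^\tau w^{\gamma-l}.$$

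By (F2), both problems satisfy (c), with $L$ independent of $N$, $w$ and $c_0$.

**Step 3. The Hellinger distance.** Translating $\lambda(s)U$ by a vector of length $a$ changes its law by a squared Hellinger distance of at most $\min\{2,\ a^2\lambda(s)^{-2}\int|\nabla h|^2\}$. Condition on $S$ and use the convexity of $H^2$. With $\bar t=\min(t,1)$, this gives

$$H^2(P_0,P_1)\lesssim\int_0^{\min(2t,1)}\min\Big\{1,\frac{a^2}{s^2}+\frac{a^2}{w^4}\Big\}s^{\tau-1}ds\lesssim a^\tau+a^2\bar t^{\,\tau-2}+a^2w^{-4}\bar t^{\,\tau}.\tag{4}$$

When $\tau=2$, the middle term must be replaced by $a^2\log(t/a)$.

We now choose $w$ so that each of

$$A_1=(\varepsilon w)^\tau,\qquad A_2=(\varepsilon w)^2\,\bar t^{\,\tau-2},\qquad A_3=(\varepsilon/w)^2\,\bar t^{\,\tau}$$

is at most $1/N$.

- In regime I take $w=\varepsilon$. Then $t=\varepsilon^{2-\gamma}\ge\varepsilon^2$, and all three are at most $t^\tau=1/N$.
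- In regime II take $w=\varepsilon^{1/(1+\gamma)}$. Then $t=w^2$ and $A_1\le A_2=A_3=w^{2\tau+2\gamma}=1/N$.
- In regime III take $w=1$. Then $t=\varepsilon$, and all three are at most $\varepsilon^\tau=1/N$.
- In regimes IV and V take $w=N^{-1/\tau}/\varepsilon$, which lies in $[\varepsilon,1]$. Then $A_2\le A_1=1/N$, because $\bar t\ge\varepsilon w$ and $\tau\le2$. In regime IV, $A_3\le N^{-1}\varepsilon^2w^{-2-\gamma\tau}=1/N$. In regime V, $A_3\le(\varepsilon/w)^2=1/N$.

For $\tau\ne2$, (4) gives $NH^2\lesssim c_0^{\min(\tau,2)}$. For $\tau=2$ it gives $NH^2\lesssim c_0^2\big(\log(1/c_0)+\gamma\log N\big)$. Take $c_0$ to be a small constant, divided by $(\log N)^{1/2}$ if $\tau=2$ and $\gamma>0$. Then (F1) applies with $\Delta\ge c_0\varepsilon/3$. ∎

### Proof of Theorem 2

Fix $p=n+2$. In Steps 1 to 3 we suppose that $N^{-1/\tau}\le t\le t_{\max}$, and we write

$$k=Nt^\tau\ge1,\qquad q_j(x)=e^{-g(x,\xi^j)/t},\qquad \hat Z=\frac1k\sum_jq_j,\qquad Z=\mathbb E\hat Z .$$

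Then

$$f^*-E_t=-t\log t^\tau+b_t+v_t,\qquad b_t=-t\log Z,\qquad v_t=-t(\log\hat Z-\log Z).\tag{5}$$

**Step 1. The bias.** We have

$$Z(x)=t^{-\tau}\int_0^\infty e^{-u}G(x,tu)\,du .$$

Let $Z^0$ be the contribution of $u\le1/(Lt)$. By (c), $Z^0\ge c$ and $\|Z^0\|_{C^\gamma}\le C$, so $\|\log Z^0\|_{C^\gamma}\le C$. Also

$$0\le Z-Z^0\le t^{-\tau}e^{-1/(Lt)}\le N^{-2/\tau}.$$

Consequently

$$b_t=b_t^0+b_t^1,\qquad\|b_t^0\|_{C^\gamma}\lesssim t,\qquad\sup_{B_3}|b_t^1|\lesssim N^{-2/\tau}.\tag{6}$$

**Step 2. The fluctuation.** We show that for $x\in B_2$ and $i=0,1,2$,

$$\|\nabla^iv_t(x)\|_p\lesssim t^{1-i/2}k^{-1/2}.\tag{7}$$

The function $g(\cdot,y)$ is nonnegative, and its gradient and Hessian are bounded by $2L$. Evaluating it at $x-\nabla g/(2L)\in B_3$ gives $|\nabla g|^2\le4Lg$. With $\partial=\sqrt t\,\nabla$ and $g_j=g(x,\xi^j)$, it follows that

$$|\partial^iq_j|\lesssim(1+g_j/t)\,q_j\lesssim q_j^{1/2},\qquad i=0,1,2.\tag{8}$$

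Condition (c) implies $G(x,s)\lesssim s^\tau$ for all $s>0$, and so $\mathbb Eq_j^{1/2}\lesssim t^\tau$. Since $q_j\le1$ and $k\ge1$, (F3) gives, for each fixed $p'\ge2$,

$$|\partial^iZ|\lesssim1,\qquad\|\partial^i(\hat Z-Z)\|_{p'}\lesssim k^{-1/2},\qquad\Big\|\frac1k\sum_jq_j^{1/2}\Big\|_{p'}\lesssim1.\tag{9}$$

In particular $|\partial^i\log Z|\lesssim1$.

Let $A$ be the event $\hat Z\ge Z/2$, and let $D=\sum_{i\le2}|\partial^i(\hat Z-Z)|$. On $A$, differentiation of the logarithm gives

$$|\partial^i(\log\hat Z-\log Z)|\lesssim D+D^2 .$$

By (9) the right side has $L^p$ norm $O(k^{-1/2})$.

For the complement, Markov's inequality with $p'=4p$ gives $\mathrm{Prob}(A^c)\lesssim k^{-2p}$. Let $M=\min_jg_j/t$. By (c) and $g\le2L$, we have $\mathrm{Prob}(M>u)\le e^{-cku^\tau}$ for all $u>0$. Hence all moments of $M$ are bounded. On $A^c$ we have $e^{-M}/k\le\hat Z\le C$, so

$$|\log\hat Z|\le C+\log k+M .$$

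Next put $\mu=\sum_jq_j(g_j/t)\big/\sum_jq_j$. By (8), $|\partial^i\log\hat Z|\lesssim(1+\mu)^2$ for $i=1,2$. Jensen's inequality gives

$$e^{\mu/2}\le\frac{\sum_jq_j^{1/2}}{\sum_jq_j}\le e^M\sum_jq_j^{1/2},\qquad\text{so}\qquad\frac\mu2\le M+\log k+\frac1k\sum_jq_j^{1/2}.$$

By (9) and the Cauchy–Schwarz inequality, the contribution of $A^c$ to $\|\partial^i(\log\hat Z-\log Z)\|_p$ is at most $C(1+\log k)^2k^{-1}\lesssim k^{-1/2}$. This proves (7).

**Step 3. One scale.** The kernel $\nabla\psi_w$ is supported in $B_{\min(2w,1)}$, has $L^1$ norm $O(1/w)$, and annihilates constants. For $w<1$ it also annihilates polynomials of degree at most $\lceil\gamma\rceil+1$. Let $x\in B_1$.

By (6), we have $|\nabla\psi_w*b_t^0(x)|\lesssim tw^{\gamma-1}$. When $w<1$ and $\gamma>0$ this follows on subtracting the Taylor polynomial of $b^0_t$ at $x$, and otherwise it is immediate.

Minkowski's inequality and (7) with $i=0$ give $\|\nabla\psi_w*v_t(x)\|_p\lesssim t/(w\sqrt k)$. For $w<1$ we may instead subtract the first order Taylor polynomial of $v_t$ and apply (7) with $i=2$ to the integral remainder. This gives the bound $w/\sqrt k$. Together with (5),

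$$\|\nabla\psi_w*(f^*-E_t)(x)\|_p\lesssim e(w,t)+\frac{N^{-2/\tau}}w,\qquad e(w,t):=tw^{\gamma-1}+\frac{\min(t,w^2)}{w\,(Nt^\tau)^{1/2}} .\tag{10}$$

**Step 4. Summing the scales.** Let $\ell=\log N$ in the exceptional cases of the theorem, and $\ell=1$ otherwise. We claim that

$$\sum_{w\in\mathcal W}e(w,t(w))\lesssim\varepsilon\ell.\tag{11}$$

Put $t_A=(Nw^{2\gamma})^{-1/\tau}$ and $t_B=(Nw^{2\gamma-4})^{-1/(\tau+2)}$. Substitution gives $e(w,t_A)\le2e_A(w)$ and $e(w,t_B)\le2e_B(w)$, where

$$e_A(w)=N^{-1/\tau}w^{\gamma\kappa-1},\qquad e_B(w)=\frac{w}{(Nt_B^\tau)^{1/2}}=N^{-1/(\tau+2)}w^{\tau(\gamma-\kappa)/(\tau+2)} .$$

We first ignore the cap $t_{\max}$ in (2).

Suppose that $\tau>2$. Then $w_0\in[\varepsilon,1]$ and $e_A(w_0)=e_B(w_0)=w_0^{\gamma+1}$. Consider the function equal to $e_B$ on $[\varepsilon,w_0]$ and to $e_A$ on $[w_0,1]$. Its maximum is at $\varepsilon$, $w_0$ or $1$ in regimes I, II and III respectively, and in each case the maximum equals $\varepsilon$. Unless $\gamma\in\{\kappa,1/\kappa\}$, both exponents of $w$ are nonzero and the dyadic sum is $O(\varepsilon)$. In the two remaining cases it is $O(\varepsilon\log N)$.

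Suppose that $\tau\le2$. For $w\ge w_0$ we have $e(w,N^{-1/\tau})\le2N^{-1/\tau}/w$, and these terms sum to $O(\varepsilon)$. If $\gamma=0$, then $w_0=\varepsilon$ and there are no other terms. If $\gamma>0$, then $e_B$ is a positive power of $w$. The inequality $e_B(w_0)\le\varepsilon$ is equivalent to $r\le(\gamma\tau+2)/(\tau(\gamma\tau+4))$, which holds. So the terms with $w<w_0$ also sum to $O(\varepsilon)$.

Where the cap is active it lowers the first term of $e$, and the second term is at most $w(Nt_{\max}^\tau)^{-1/2}$. The cap therefore adds at most

$$Cw_0N^{-1/2}(\log N)^{\tau/2}$$

to the sum. For $\tau>2$ this is $O(\varepsilon)$, since $r<1/2$. For $\tau\le2$ it equals $C\varepsilon N^{2r-(\tau+2)/(2\tau)}(\log N)^{\tau/2}$. This is $O(\varepsilon)$ in regime IV and $O(\varepsilon\log N)$ in regime V, which proves (11).

We must also check that every $t(w)$ lies in $[N^{-1/\tau},t_{\max}]$. For $w<w_0$ we have shown that $e_B(w)\le\varepsilon\le w$, and so $Nt_B^\tau\ge1$. For $w\ge w_0$ and $\tau>2$ we have $N^{-1/\tau}\le t_A\le w_0^2\le t_{\max}$. The remaining case is immediate.

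The kernels $\psi_w$ sum to $\varphi_{w'}$, where $w'=\min\mathcal W<2\varepsilon$. By (a), $|\nabla(f^*-\varphi_{w'}*f^*)|\lesssim\varepsilon$ on $B_1$. Also $\sum_wN^{-2/\tau}/w\lesssim\varepsilon$, because $r\le1/\tau$. Thus (10) and (11) show that $R:=f^*-F_N$ satisfies

$$\sup_{x\in B_1}\|\nabla R(x)\|_p\lesssim\varepsilon\ell.\tag{12}$$

**Step 5. From gradients to solutions.** For $0<\delta\le2$ let $\Omega_\delta=\{x\in B_1:|x-x^*|\le\delta\}$. This set is convex, has diameter at most $2\delta$, and has volume at least $c\delta^n$.

For a bounded convex set $\Omega$, Lemma 7.16 of Gilbarg and Trudinger (2001) bounds the deviation of $R(x)$ from its mean over $\Omega$ by

$$\frac{(\operatorname{diam}\Omega)^n}{n|\Omega|}\int_\Omega|x-z|^{1-n}|\nabla R(z)|\,dz .$$

Since $p>n$, Hölder's inequality gives

$$\operatorname*{osc}_{\Omega_\delta}R\lesssim\delta\Big(\frac1{|\Omega_\delta|}\int_{\Omega_\delta}|\nabla R|^p\Big)^{1/p}.$$

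By (12), this oscillation has $L^p$ norm $O(\delta\varepsilon\ell)$.

If $\delta/2<|x_N-x^*|\le\delta$, then (b) and $F_N(x_N)\le F_N(x^*)$ give

$$\frac{\delta^2}{4L}\le f^*(x_N)-f^*(x^*)\le R(x_N)-R(x^*)\le\operatorname*{osc}_{\Omega_\delta}R .$$

By Markov's inequality this event has probability $O((\varepsilon\ell/\delta)^p)$. Summing over dyadic $\delta$,

$$\mathbb E|x_N-x^*|\le\varepsilon\ell+C\sum_{\delta\ge\varepsilon\ell}\delta\,(\varepsilon\ell/\delta)^p\lesssim\varepsilon\ell .$$

The argument used only that $X$ is a compact subset of $B_1$. ∎

### Proof of Theorem 3

On $B_3$ we have $1/2\le1+x_1/6\le3/2$. Hence $f^*(x)=|x|^2$ there, and

$$|\partial^2g/\partial x_1^2|\le\tfrac13+\tfrac32<2 .$$

This gives (a) and (b). For $s\le1/2$,

$$G(x,s)=s^\tau(1+x_1/6)^{-\tau}\,\mathbb E(2+\sin\Theta)^{-\tau},$$

which gives (c) for every $\gamma$.

**Part (i).** By translation equivariance the objective equals $\sum_{i\ge2}x_i^2+h(x_1)$, where $h$ is convex. So the first coordinate of $x_N^\rho$ minimizes $h$ on $[-1,1]$.

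Fix $0<\delta\le1/24$ and put

$$\Phi_j=\Theta_j+\delta/\sqrt{S_j}\pmod{2\pi},\qquad T_j=S_j(2+\sin\Phi_j),\qquad V_j=\sqrt{S_j}\cos\Phi_j .$$

The angle $\Phi_j$ is uniform and independent of $S_j$. The vector of losses at $(\delta,0,\dots,0)$ is a function of $T=(T_1,\dots,T_N)$.

Let $(p_1,\dots,p_N)$ be the subgradient of $\rho$ of least norm at that vector. It is a measurable function of $T$. By monotonicity and translation equivariance it is a probability vector. A subgradient of $h$ at $\delta$ is therefore

$$D=2\delta-\frac16\sum_jp_jT_j-\Big(1+\frac\delta6\Big)\sum_jp_jV_j .$$

If $D<0$, then $|x_N^\rho|\ge\delta$.

Condition on $T$. The $V_j$ are independent, satisfy $V_j^2\le T_j$, and are symmetric by the reflection $\Phi_j\mapsto\pi-\Phi_j$. When $T_j\le1$, the conditional density of $\Phi_j$ is proportional to $(2+\sin\phi)^{-\tau}$. In that case $\mathbb E[V_j^2\mid T]=c_1T_j$, where $c_1\in(0,1]$ depends only on $\tau$. Let

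$$\mathcal J=\{j:T_j\le24\delta\},\qquad I=\sum_{j\in\mathcal J}1/T_j .$$

If $\sum_jp_jT_j>12\delta$, symmetry gives $\mathrm{Prob}(D<0\mid T)\ge1/2$.

Otherwise $\sum_{\mathcal J}p_j\ge1/2$, and the Cauchy–Schwarz inequality gives

$$\sigma^2:=\sum_{j\in\mathcal J}p_j^2T_j\ge\frac1{4I} .$$

The symmetric sum $\sum_{\mathcal J}p_jV_j$ has second moment $c_1\sigma^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality it is at least $\sigma\sqrt{c_1/2}$ with probability at least $c_1^2/24$. Independently, the sum over $j\notin\mathcal J$ is nonnegative with probability at least $1/2$. If $I\delta^2<c_1/32$, these two events force $D<0$.

Combining the cases,

$$\mathrm{Prob}(|x_N^\rho|\ge\delta)\ge\frac{c_1^2}{48}\,\mathrm{Prob}\big(I\delta^2<c_1/32\big).\tag{13}$$

On $(0,1]$ the density of $T_j$ is at most $\tau s^{\tau-1}$. So with probability at least $3/4$, all $T_j$ exceed $s_N=(4N)^{-1/\tau}$. Apply Markov's inequality to the terms of $I$ with $T_j>s_N$. With probability at least $1/2$,

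$$I\le4N\tau\int_{s_N}^{\max(s_N,24\delta)}s^{\tau-2}\,ds\lesssim\begin{cases}N\delta^{\tau-1},&\tau>1,\\ N\log N,&\tau=1,\\ N^{1/\tau},&\tau<1.\end{cases}$$

Taking $\delta=c\,\delta_N$ with $c$ small in (13) proves (i).

**Part (ii).** For the maximum, $(p_j)$ is the unit mass at the index of the smallest $T_j$. For large $N$ this smallest value lies in $[s_N,1]$ with probability at least $1/2$. Given such a $T$, the corresponding $V_j$ is at least $\sqrt{c_1s_N/2}$ with probability at least $c_1^2/24$. Then $D<0$ for $\delta=cN^{-1/(2\tau)}$ with $c$ small.

**Part (iii).** We use the decomposition (5). By (9) the Hessian of $b_t$ is bounded on $B_2$. By (6) with $\gamma\ge1$, the function $b_t$ is within $O(t^2)$ of a function with Lipschitz constant $O(t)$. A difference quotient with step $t$ therefore gives $|\nabla b_t|\lesssim t$ on $B_1$. Together with (7),

$$\|\nabla(f^*-E_t)(x)\|_p\lesssim t+(Nt^{\tau-1})^{-1/2},\qquad x\in B_1 .$$

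The right side is $O(\delta_N)$ for $t=N^{-1/(\tau+1)}$ when $\tau>1$, and for $t=N^{-1/\tau}$ when $\tau<1$. Step 5 of the previous proof completes the argument. ∎

### Proof of Theorem 4

**Step 1. Two return distributions.** Put $\alpha=\tau-1/2>2$ and $w=N^{-1/(2\tau+2\gamma)}$. Fix a smooth function $\zeta$ supported in $[-1,1]$, with $|\zeta|\le1$ and $\zeta'(0)\ne0$.

Let $V$ be uniform on $(-6,6)$. Let $S$ be independent of $V$ with density $\alpha s^{\alpha-1}$ on $(0,1)$. Given these, let $J$ be Bernoulli with mean $\chi(S/w^2)$. Consider

$$\xi=\big(V,\ \tfrac12V^2+S+J\theta w^2\zeta(V/w)\big).$$

We take $\theta=0$ for $P_0$ and $\theta=c_0w^\gamma$ for $P_1$, where $c_0$ is a small constant.

Rescale by $x=w\bar x$, $V=wv$ and $S=w^2\sigma$. The function $\Psi(v)=v^2/2+\theta\zeta(v)$ has second derivative in $[1/2,2]$. Let $v_0=(\Psi')^{-1}(\bar x)$. The convex conjugate of $\Psi$ has the form

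$$\Psi^*(\bar x)=\bar x^2/2-\theta d(\bar x),\qquad|d|\le1,\qquad d'(\bar x)=\zeta'(v_0).$$

Each derivative of $d$ is bounded uniformly in small $\theta$.

Now $f(x,\xi)/w^2=\bar xv-v^2/2-\sigma-J\theta\zeta(v)$, and $J=0$ implies $\sigma\ge1$. Hence $f^*(x)=w^2\Psi^*(x/w)$ on $B_3$. Conditions (a) and (b) follow, and the solution is $x^*=w\theta\zeta'(0)$.

**Step 2. The tail condition.** When $J=0$,

$$g/w^2=\sigma+(v-\bar x)^2/2-\theta d(\bar x).$$

When $J=1$ we have $g/w^2=\sigma+u^2/2$. Here, with $z=v-v_0$,

$$u=z\sqrt{1+\theta A},\qquad A=2\int_0^1(1-\nu)\zeta''(v_0+\nu z)\,d\nu=\frac{2[\zeta(v_0+z)-\zeta(v_0)-z\zeta'(v_0)]}{z^2}.$$

The functions $A$ and $zA$ are bounded together with all their derivatives in $(\bar x,z)$. This follows from the first expression for $|z|\le1$ and from the second for $|z|\ge1$. So for small $\theta$ the map $v\mapsto u$ is a diffeomorphism, and

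$$dv/du=1+\theta K(\bar x,u),$$

where $K$ and each of its derivatives are uniformly bounded.

Let $\Lambda_1(\sigma)=\int_0^{\sigma_+}\chi(z)\alpha z^{\alpha-1}dz$ and $\Lambda_0(\sigma)=\sigma_+^\alpha-\Lambda_1(\sigma)$. For $|x|\le3$ and $s=w^2\bar s\le1/2$, the restrictions $S<1$ and $|V|<6$ are inactive on $\{g\le s\}$. Therefore

$$G(x,s)=\frac{w^{2\tau}}{12}\int\Big[\Lambda_1\big(\bar s-\tfrac{u^2}2\big)\big(1+\theta K(\bar x,u)\big)+\Lambda_0\big(\bar s+\theta d(\bar x)-\tfrac{u^2}2\big)\Big]du .$$

At $\theta=0$ this equals $c_2s^\tau$ for a constant $c_2>0$.

The term containing $\theta K$ contributes $O(\theta s^\tau)$, as does each of its derivatives in $\bar x$. The function $\Lambda_0$ is smooth, vanishes on $(-\infty,1]$, and satisfies $|\Lambda_0^{(l)}(\sigma)|\le C_l\sigma_+^\alpha$. So the shift by $\theta d$ has no effect when $\bar s<1/2$. When $\bar s\ge1/2$ it contributes $O(\theta s^\tau)$, again together with each derivative in $\bar x$. Thus

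$$\Big|\frac{\partial^l}{\partial x^l}\big(G(x,s)-c_2s^\tau\big)\Big|\le C_l\,c_0\,s^\tau w^{\gamma-l},\qquad l\ge0 .$$

For small $c_0$, this and (F2) give (c).

**Step 3. The Hellinger distance.** Let $q(\sigma)=\alpha\sigma^{\alpha-1}$ on $(0,w^{-2})$, and $q=0$ elsewhere. Given $V=wv$, the variable $(\xi_2-V^2/2)/w^2$ has density

$$w^{2\alpha}\big[(\chi q)(\sigma-\theta\zeta(v))+((1-\chi)q)(\sigma)\big].$$

The second summand is the same under both laws, and removing it cannot decrease the Hellinger distance. Since $\alpha>2$, the function $\sqrt{\chi q}$ has a square integrable derivative, and it does not depend on $w$ once $w^2<1/2$. The conditional squared Hellinger distance is therefore $O(w^{2\alpha}\theta^2\zeta(v)^2)$. Averaging over $V$ gives

$$H^2(P_0,P_1)\lesssim\theta^2w^{2\alpha+1}=c_0^2w^{2\tau+2\gamma}=c_0^2/N .$$

For small $c_0$, (F1) applies with $\Delta=c_0|\zeta'(0)|\,w^{1+\gamma}$. ∎
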